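\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Upper and Lower Values over Stabilizing Feedbacks for Zero-Sum
Linear-Quadratic Stochastic Differential Games in an Infinite Horizon}
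\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinite-horizon zero-sum linear-quadratic stochastic differential game, the two feedback gains must stabilize the state jointly. We ask whether the payoff at a closed-loop saddle point is then the value of the game, that is, both the inf-sup and the sup-inf over jointly stabilizing constant gains. We assume that the game Riccati equation has a stabilizing solution with the usual strict sign conditions, and that the initial state has a positive definite second moment. We prove that a player who commits first obtains either exactly the saddle payoff or an unbounded advantage, the latter by leaving the opponent to pay for stability. We then decide the alternative in three regimes. Without noise, and with irreducible noise that depends on the state only, a game in which both players act on the state has a value if and only if its Riccati equation is linear. With irreducible noise that depends nondegenerately on both controls, the criterion is the sign of a stationary payoff rate on part of the stability boundary. In every dimension, given enough noise channels, an open set of such games has a value.

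\medskip
\noindent\textbf{Keywords:} Upper and Lower Values, Closed-Loop Saddle Point, Stabilizing Solution, Zero-Sum Linear-Quadratic Stochastic Differential Games
\end{abstract}

\section{Introduction}

Zero-sum linear-quadratic stochastic differential games on an infinite horizon are a standard model of a regulator facing an adversary in a noisy system, and they underlie robust control \cite{BB}. The payoff is an integral over all time, so it is defined only after some stability requirement has been placed on the players.

The resulting difficulties with values and strategies were noticed in the deterministic case in \cite{Mageirou,Jacobson}. For stochastic games, Sun, Yong and Zhang \cite{SYZ} require the two gains to be jointly mean-square stabilizing. They characterize closed-loop saddle points by a game-theoretic algebraic Riccati equation (GTARE); see also \cite{SYbook}, and \cite{SY24} for sufficient conditions for solvability. Wang \cite{Wang} computes the stabilizing solution $\tilde P$ of the GTARE by a nested iteration that allows both controls to enter the noise. Related algorithms appear in \cite{WangRL,WangMF,Handwerker}.

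Our question comes from the analysis in \cite{Wang}. There the minimizer's gain $L$ is frozen, the maximizer's Riccati equation is solved, and its solution $\tilde P_L$ is used as an upper bound for $\tilde P$. This is done for $L$ in a set $\mathcal A$ defined by two conditions: the maximizer's equation has a stabilizing solution, and $L$ stabilizes the system when paired with a fixed reference gain of the maximizer. The same paper observes in a simulation that the opponents appear to cooperate in keeping the state stable. What if one of them declines? The minimizer might choose a gain that leaves the maximizer with a well-posed problem but forces the maximizer to do the stabilizing. \emph{Can this pay, or is the saddle payoff the value of the game?}

When the strategy sets are independent, a saddle point always yields a value; see \cite{Sun21} for open-loop games on a finite horizon. Joint stability couples the strategy sets, and coupled constraints can destroy the minimax inequality \cite{THZ}. The closest work known to us is that of Bu, Ratliff and Mesbahi \cite{BRM} on deterministic discrete-time games. They define the leader's objective studied here, and they point out that the saddle inequalities do not extend to all gains that the opponent can stabilize. Their aim is to reach the saddle point by policy gradient methods. We know of no earlier criterion, even without noise, for the saddle gain to optimize that objective globally.

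Our main tool is an infimal convolution. We combine a quadratic upper bound for the follower's payoff with a Lyapunov function of the saddle closed loop. This produces an explicit path of gains along which any advantage over the saddle payoff becomes unbounded.

All the following results assume that the GTARE has a stabilizing solution with strict sign conditions, that gains are constant, and that the initial state has a positive definite second moment.
\begin{itemize}
\item \textbf{Dichotomy.} For arbitrary state- and control-dependent noise, the upper value is the saddle payoff or $-\infty$, and the lower value is the saddle payoff or $+\infty$ (Theorem~\ref{thm:dich}).
\item \textbf{No control in the noise.} Without noise, the alternative is decided by the sign of a Gramian (Theorem~\ref{thm:det}). With irreducible state-dependent noise, it is decided by the sign of the quadratic coefficient of the GTARE (Theorem~\ref{thm:state}). In both cases, if both players act on the state, a value exists exactly when this coefficient vanishes.
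\item \textbf{Both controls in the noise.} If the noise is irreducible and every control direction enters it, the alternative is decided by a payoff rate at the marginally stable pairs that the follower cannot stabilize (Theorem~\ref{thm:control}). With enough noise channels, the games with a value have nonempty interior (Corollary~\ref{cor:open}).
\end{itemize}
Outside these three regimes we obtain only the general criterion of Theorem~\ref{thm:dich}. Applied to the numerical example of \cite{Wang}, with the stabilizing solution reported there, it gives the upper value $-\infty$.

Section~\ref{sec:prelim} defines the game and its values. Section~\ref{sec:main} contains the results and proofs, and Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with $\ip{M}{N}=\tr(MN)$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order.
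\item The controls have dimensions $m_1,m_2\ge1$, and $m=m_1+m_2$. We write $u=(u_1,u_2)\in\R^m$ and $\Theta=(\Theta_1,\Theta_2)\in\R^{m\times n}$ for stacked controls and gains, and $F_\Theta=\left[\begin{smallmatrix}I\\ \Theta\end{smallmatrix}\right]$.
\item Sums over $l$ run from $1$ to $r$, the number of noise channels.
\end{itemize}

\subsection{The Game and Its Riccati Equation}

Let $w_1,\dots,w_r$ be independent Brownian motions. The state equation and the payoff are
\[
dX=(AX+Bu)\,dt+\sum_l(C_lX+D_lu)\,dw_l,\qquad
J=\mathbb E\int_0^\infty\begin{bmatrix}X\\u\end{bmatrix}^\top W\begin{bmatrix}X\\u\end{bmatrix}dt,
\]
where $B=[B_1\ B_2]$, $D_l=[D_{l,1}\ D_{l,2}]$ and $W=\left[\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\right]\in\mathbb S^{n+m}$. Player~1 maximizes and Player~2 minimizes. The initial state is independent of the noise, and $\mathbb E\,X(0)X(0)^\top=\Sigma\succ0$.

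For a gain $\Theta$ put $A_\Theta=A+B\Theta$, $C_{l,\Theta}=C_l+D_l\Theta$ and
\[
\cL_\Theta(M)=A_\Theta M+MA_\Theta^\top+\sum_lC_{l,\Theta}MC_{l,\Theta}^\top,\qquad M\in\mathbb S^n .
\]
Let $\cL_\Theta^*$ be the adjoint of $\cL_\Theta$, and let $\alpha(\Theta)$ be the largest real part of its eigenvalues. The mean-square stabilizing gains form the open set $\cK=\{\Theta:\alpha(\Theta)<0\}$. We use the following standard facts \cite{Damm}, each of which also holds for $\cL_\Theta^*$.
\begin{itemize}
\item[(F1)] If $\Theta\in\cK$, then $A_\Theta$ is Hurwitz, and $-\cL_\Theta^{-1}$ preserves both $\succeq0$ and $\succ0$.
\item[(F2)] If $M\succeq0$ and $\cL_\Theta(M)\prec0$, then $M\succ0$ and $\Theta\in\cK$.
\item[(F3)] $\alpha(\Theta)$ is an eigenvalue of $\cL_\Theta$ with a positive semidefinite eigenvector.
\end{itemize}

For $P\in\mathbb S^n$ and $\xi=(x,u)$ define
\[
h_P(x,u)=\xi^\top W\xi+2x^\top P(Ax+Bu)+\sum_l(C_lx+D_lu)^\top P(C_lx+D_lu).
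\]
Write the matrix of this quadratic form as $\Lambda(P)=\left[\begin{smallmatrix}Q(P)&S(P)^\top\\S(P)&R(P)\end{smallmatrix}\right]$, and let $R_{ij}(P)$ be the blocks of $R(P)$. The GTARE is
\begin{equation}\label{eq:gtare}
Q(P)-S(P)^\top R(P)^{-1}S(P)=0,\qquad R_{11}(P)\prec0,\quad R_{22}(P)\succ0 .
\end{equation}
Our basic assumption is the following.
\begin{itemize}
\item[(A)] Equation \eqref{eq:gtare} has a solution $\tilde P$ with $K=(K_1,K_2):=-R(\tilde P)^{-1}S(\tilde P)\in\cK$.
\end{itemize}
Then $K$ is a closed-loop saddle point \cite{SYZ}, with payoff $V^*=\ip{\Sigma}{\tilde P}$. The derivative of the Riccati map at $\tilde P$ is the invertible operator $\cL_K^*$. Hence (A) persists under small changes of the coefficients, and $\tilde P$ varies continuously.

\subsection{Upper and Lower Values}

For $\Theta\in\cK$ let $J(\Theta)$ be the payoff under $u=\Theta X$. As in \cite{Wang}, put
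\[
\cK_1(\Theta_2)=\{\Theta_1:(\Theta_1,\Theta_2)\in\cK\},\qquad
\cK_2(\Theta_1)=\{\Theta_2:(\Theta_1,\Theta_2)\in\cK\}.
\]
We write $L$ for the whole gain of Player~2, whereas \cite{Wang} measures it from a reference gain. The gains that Player~1 can stabilize form the open set $\cS=\{L:\cK_1(L)\ne\emptyset\}$.

\begin{definition}
For $L\in\cS$ let $\varphi(L)=\sup_{\Theta_1\in\cK_1(L)}J(\Theta_1,L)$. The \emph{upper} and \emph{lower values} are
\[
\Vu=\inf_{L\in\cS}\varphi(L),\qquad
\Vl=\sup_{\Theta_1:\,\cK_2(\Theta_1)\neq\emptyset}\ \inf_{\Theta_2\in\cK_2(\Theta_1)}J(\Theta_1,\Theta_2).
\]
The game \emph{has a value} if $\Vu=\Vl$.
\end{definition}

Only stabilizing pairs are ever played, and the leader must leave the follower a stabilizing reply. Exchanging the players and replacing $W$ by $-W$ preserves (A), and the new game has upper value $-\Vl$. It therefore suffices to prove our statements about $\Vu$.

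We shall work with second moments. Define $\cE:\mathbb S^{n+m}\to\mathbb S^n$ by $\ip{\cE(\Xi)}{P}=\ip{\Xi}{\Lambda(P)-W}$. Taking a Schur complement, we can write every $\Xi\succeq0$ as
\begin{equation}\label{eq:dec}
\Xi=F_\Theta MF_\Theta^\top+\diag(0,U)\quad(M,U\succeq0),\qquad\text{and then}\qquad
\cE(\Xi)=\cL_\Theta(M)+\sum_lD_lUD_l^\top .
\end{equation}
We call $M$ the state block of $\Xi$. By (F2),
\begin{equation}\label{eq:stab}
\Xi\succeq0,\ \ \cE(\Xi)\prec0\quad\Longrightarrow\quad M\succ0,\ \ \Theta\in\cK .
\end{equation}
For $\Theta\in\cK$ put $M_\Theta=-\cL_\Theta^{-1}(\Sigma)$ and $\Xi_\Theta=F_\Theta M_\Theta F_\Theta^\top$. Then $\cE(\Xi_\Theta)=-\Sigma$, and
\begin{equation}\label{eq:id}
J(\Theta)=\ip{W}{\Xi_\Theta}=\ip{\Sigma}{P}+\ip{\Lambda(P)}{\Xi_\Theta}\qquad\text{for every }P\in\mathbb S^n .
\end{equation}

\begin{definition}
Let $\cV_L=\{(x,u_1,Lx):x\in\R^n,\ u_1\in\R^{m_1}\}$.
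\begin{itemize}
\item $P\in\mathbb S^n$ is a \emph{bound} for $L$ if $h_P\le0$ on $\cV_L$, and a \emph{strict bound} if $h_P$ is negative definite on $\cV_L$. The set of gains that have a strict bound is $\cD$.
\item $\Xi\succeq0$ is \emph{carried by $L$} if its range lies in $\cV_L$. In this case we choose \eqref{eq:dec} with $\Theta_2=L$ and $U=\diag(U_1,0)$.
\item $\Xi\succeq0$ is \emph{stationary} if $\cE(\Xi)=0$.
\end{itemize}
\end{definition}

By one-player Riccati theory \cite{Damm}, $\cD\cap\cS$ is the set of gains for which the maximizer's Riccati equation has a stabilizing solution with $R_{11}(\cdot)\prec0$. Thus it is the set $\mathcal A$ of \cite{Wang} with the other condition dropped. We do not use this description in the proofs.

\section{Main Results}\label{sec:main}

The argument has three parts.
\begin{enumerate}
\item \textbf{The follower's problem} (Section~\ref{sec:foll}). We express $\varphi$ through bounds and describe it near $\partial\cS$.
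\item \textbf{The dichotomy} (Section~\ref{sec:dich}). We deform a bound that does not dominate $\tilde P$ until the payoff diverges.
\item \textbf{Explicit criteria} (Sections~\ref{sec:noD} and~\ref{sec:D}). We determine when such a bound exists for a gain in $\cS$.
\end{enumerate}

\subsection{Structural Properties of the Follower's Problem}\label{sec:foll}

The first result is a form of the semidefinite duality of \cite{ARZ,YZZ}. We give the proof because the supremum defining $\varphi$ is over constant gains only.

\begin{proposition}\label{prop:dual}
Let $L\in\cS$. Every bound $P$ for $L$ satisfies $\varphi(L)\le\ip{\Sigma}{P}$. If $\varphi(L)<\infty$, then equality holds for some bound.
\end{proposition}

\begin{proof}
The inequality follows from \eqref{eq:id}. Assume $\varphi(L)<\infty$. For $\Theta=(\Theta_1,L)\in\cK$, let $P_\Theta$ solve the Lyapunov equation $F_\Theta^\top\Lambda(P_\Theta)F_\Theta=0$, so that $J(\Theta)=\ip{\Sigma}{P_\Theta}$.

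\textbf{Step 1. $R_{11}(P_\Theta)\preceq0$.}
Suppose that $a=(a_1,0)\in\R^m$ has $\gamma=a^\top R(P_\Theta)a>0$. There are $b\in\R^n\setminus\{0\}$ and $\beta\ge0$ such that
\[
h_{P_\Theta}(x,\Theta x+\tau a)=2\beta\tau\,b^\top x+\gamma\tau^2\qquad\text{for all }x\text{ and }\tau .
\]
Put $\Theta^t=\Theta+tab^\top$. Let $[0,t_*)$ be the maximal interval on which $\Theta^t\in\cK$, and write $M_t=M_{\Theta^t}$. By \eqref{eq:id},
\[
J(\Theta^t)=J(\Theta)+(2\beta t+\gamma t^2)\,b^\top M_tb .
\]
Hence $t^2b^\top M_tb\le c$ for some constant $c$, and so $|tM_tb|\le(c\|M_t\|)^{1/2}$. The matrix
\[
\cL_\Theta(M_t)+\Sigma=(\cL_\Theta-\cL_{\Theta^t})(M_t)
\]
is a fixed linear function of $tM_tb$ and $t^2b^\top M_tb$. Therefore $\|M_t\|\le c'(1+\|M_t\|^{1/2})$, and both $M_t$ and $\Xi_{\Theta^t}$ are bounded.

Let $\Xi$ be a limit point of $\Xi_{\Theta^t}$ as $t\uparrow t_*$. Then $\cE(\Xi)=-\Sigma$, so its state block $M$ is positive definite by \eqref{eq:stab}. If $t_*=\infty$, then $b^\top Mb=0$, which is impossible. If $t_*<\infty$, then $\cL_{\Theta^{t_*}}(M)=-\Sigma$, so $\Theta^{t_*}\in\cK$, contrary to maximality.

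\textbf{Step 2. Duality.}
Consider the semidefinite program
\begin{equation}\label{eq:sdp}
\sup\{\ip{W}{\Xi}:\ \Xi\text{ carried by }L,\ \cE(\Xi)=-\Sigma\}.
\end{equation}
A feasible $\Xi$ has $\Theta\in\cK$ by \eqref{eq:stab}, and Step~1 gives
\[
\ip{W}{\Xi}=\ip{\Sigma}{P_\Theta}+\ip{\Lambda(P_\Theta)}{\Xi}=J(\Theta)+\ip{R_{11}(P_\Theta)}{U_1}\le J(\Theta).
\]
Each $\Xi_\Theta$ with $\Theta_2=L$ is feasible, so the value of \eqref{eq:sdp} is $\varphi(L)$. The choice $U_1=I$, $M=-\cL_\Theta^{-1}(\Sigma+\sum_lD_{l,1}D_{l,1}^\top)$ gives a feasible point whose range is all of $\cV_L$. This is Slater's condition, so the dual program attains the same value. The dual program minimizes $\ip{\Sigma}{P}$ over the bounds for $L$.
\end{proof}

If Player~1 uses any adapted control for which $\xi=(X,u)$ is square integrable, then $\mathbb E\int_0^\infty\xi\xi^\top dt$ is feasible for \eqref{eq:sdp}, by It\^o's formula. Allowing the follower such replies therefore changes neither $\varphi$ nor $\Vu$.

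\begin{proposition}\label{prop:bdry}
\textup{(i)} $L\in\cD$ if and only if $\ip{W}{\Xi}<0$ for every nonzero stationary $\Xi$ carried by $L$.

\textup{(ii)} If $L_0\in\cD\cap\partial\cS$, then $\varphi(L)\to-\infty$ as $L\to L_0$ in $\cS$.
\end{proposition}

\begin{proof}
(i) We have $L\notin\cD$ exactly when the affine set $\{h_P|_{\cV_L}:P\in\mathbb S^n\}$ misses the open cone of negative definite forms. By separation, this happens exactly when some nonzero $\Xi$ carried by $L$ satisfies $\ip{W}{\Xi}+\ip{\cE(\Xi)}{P}\ge0$ for all $P$. The last condition says that $\cE(\Xi)=0$ and $\ip{W}{\Xi}\ge0$.

(ii) Let $P$ be a strict bound for $L_0$. For some $\varepsilon>0$ and all $L$ near $L_0$, we have $h_P(\xi)\le-\varepsilon|\xi|^2$ on $\cV_L$. By \eqref{eq:id},
\[
J(\Theta)\le\ip{\Sigma}{P}-\varepsilon\tr\Xi_\Theta\qquad\text{whenever }\Theta=(\Theta_1,L)\in\cK .
\]
If the claim fails, there are $\Theta^k\in\cK$ with $\Theta^k_2\to L_0$ and $\Xi_{\Theta^k}$ bounded. A limit point $\Xi$ is carried by $L_0$ and satisfies $\cE(\Xi)=-\Sigma$. Then $L_0\in\cS$ by \eqref{eq:stab}. This is impossible because $\cS$ is open.
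\end{proof}

\subsection{The Dichotomy}\label{sec:dich}

Under (A) we have $h_{\tilde P}(x,u)=(u-Kx)^\top R(\tilde P)(u-Kx)$. Take $u-Kx$ as the new control, subtract $\tilde P$ from every bound, and subtract $V^*$ from $J$. By \eqref{eq:id}, the result is an equivalent game with the same $B$ and $D_l$, in which
\begin{equation}\label{eq:norm}
Q=0,\quad S=0,\quad R_{11}\prec0\prec R_{22},\quad \tilde P=0,\quad K=0\in\cK,\quad V^*=0 .
\end{equation}
We call this game \emph{normalized}. In it, $R^\flat:=R_{22}-R_{21}R_{11}^{-1}R_{12}\succ0$.

In the normalized game, $P=0$ is a bound for $L=0$. By Proposition~\ref{prop:dual} and symmetry,
\begin{equation}\label{eq:rev}
\Vu\le V^*\le\Vl ,
\end{equation}
which reverses the usual minimax inequality.

Let
\[
\cD_-=\{L\in\cD:(K_1,L)\notin\cK\}.
\]
Let $P$ be a strict bound for $L$ in the normalized game. Setting $u_1=0$ gives $\cL^*_{(0,L)}(P)\prec-L^\top R_{22}L\preceq0$. By (F1) and (F2),
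\begin{equation}\label{eq:sign}
L\in\cD_-\iff P\not\succeq0 .
\end{equation}
A strict bound for $L$ is also one for all nearby gains, so $\cD_-$ is open.

Fix $\Pi\succ0$ with $\cL_0^*(\Pi)=-I$. Given $P$, $L$ and $s\ge0$ with $\Pi+sP\succ0$, define
\begin{equation}\label{eq:path}
T_s=(\Pi+sP)^{-1}\Pi,\qquad L_s=LT_s,\qquad P_s=PT_s=P-sP(\Pi+sP)^{-1}P .
\end{equation}
Thus $P_s$ is the parallel sum \cite{AD} of $P$ and $\Pi/s$, although here $P$ may be indefinite.

\begin{lemma}\label{lem:conv}
In the normalized game, let $P$ be a bound for $L$, and let $s>0$ satisfy $\Pi+sP\succ0$. Then:
\begin{enumerate}
\item[(i)] $P_s$ is a bound for $L_s$, and it is strict if $P$ is strict;
\item[(ii)] $P_s+\varepsilon\Pi$ is a strict bound for $L_s$ for all small $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $P+\Pi/s\succ0$, completing the square gives
\begin{equation}\label{eq:inf}
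z^\top P_sz=\min_{z'+z''=z}\bigl(z'^\top Pz'+s^{-1}z''^\top\Pi z''\bigr).
\end{equation}
Given $(x,u)$, put $x'=T_sx$ and $x''=x-x'=s(\Pi+sP)^{-1}Px$. Then $P_sx=Px'=s^{-1}\Pi x''$, and therefore
\[
2x^\top P_s(Ax+Bu)=2x'^\top P(Ax'+Bu)+2s^{-1}x''^\top\Pi Ax'' .
\]
Apply \eqref{eq:inf} to $\sigma_l=C_lx+D_lu$ with the splitting $z'=C_lx'+D_lu$, $z''=C_lx''$. Adding the terms and using $\cL_0^*(\Pi)=-I$, we obtain
\begin{equation}\label{eq:key}
h_{P_s}(x,u)\le h_P(x',u)-s^{-1}|x''|^2 .
\end{equation}
The map $(x,u)\mapsto(x',u)$ is an isomorphism from $\cV_{L_s}$ onto $\cV_L$. This proves (i).

(ii) Suppose that $(x,u)\in\cV_{L_s}$ and $h_{P_s}(x,u)=0$. By \eqref{eq:key}, $x''=0$ and $h_P(x,u)=0$. In particular $Px=P_sx=0$. Now \eqref{eq:path} gives
\[
0=h_P(x,u)-h_{P_s}(x,u)=s\sum_l(P\sigma_l)^\top(\Pi+sP)^{-1}(P\sigma_l),
\]
so $P\sigma_l=0$ for all $l$. It follows that $u^\top Ru=h_P(x,u)=0$.

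The point $(x,u)$ maximizes $h_P$ on $\cV_L$, so the gradient of $h_P$ in $u_1$ vanishes there. Since $Px=0$ and $P\sigma_l=0$, this reads $R_{11}u_1+R_{12}u_2=0$. Hence $0=u^\top Ru=u_2^\top R^\flat u_2$, and $u=0$.

We have shown that the negative semidefinite form $h_{P_s}|_{\cV_{L_s}}$ vanishes only at vectors of the form $(x,0)$. Write $h_{P_s+\varepsilon\Pi}=h_{P_s}+\varepsilon q$. Then $q(x,0)=-|x|^2$, and compactness of the unit sphere gives (ii).
\end{proof}

\begin{theorem}\label{thm:dich}
Assume \textup{(A)}. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Vu<V^*$;
\item[(b)] $\cD_-\cap\cS\neq\emptyset$, that is, some gain $L$ with a strict bound can be stabilized by Player~1, but not by $K_1$;
\item[(c)] $\Vu=-\infty$.
\end{enumerate}
Consequently,
\[
\Vu\in\{V^*,-\infty\},\qquad \Vl\in\{V^*,+\infty\}.
\]
Which alternatives hold does not depend on $\Sigma\succ0$. Each infinite alternative persists under small changes of all the coefficients.
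\end{theorem}

\begin{proof}
Normalize the game. Clearly (c) implies (a).

\textbf{Step 1. (a) implies (b).}
Take $L\in\cS$ with $\varphi(L)<0$. Proposition~\ref{prop:dual} gives a bound $P$ for $L$ with $\ip{\Sigma}{P}<0$. For small $s>0$ we have $L_s\in\cS$ and $\ip{\Sigma}{P_s}<0$. By Lemma~\ref{lem:conv}(ii), $L_s$ has a strict bound that is not positive semidefinite. Hence $L_s\in\cD_-$ by \eqref{eq:sign}.

\textbf{Step 2. (b) implies (c).}
Let $P$ be a strict bound for $L\in\cD_-\cap\cS$. Let $p_1\le\dots\le p_n$ be the eigenvalues of $\Pi^{-1/2}P\Pi^{-1/2}$. By \eqref{eq:sign}, $p_1<0$. The path \eqref{eq:path} is defined for $0\le s<s_*:=-1/p_1$, and $P_s$ is a strict bound for $L_s$ by Lemma~\ref{lem:conv}(i). The eigenvalues of $\Pi^{-1/2}P_s\Pi^{-1/2}$ are $p_j/(1+sp_j)\le p_j$. The first of them tends to $-\infty$ as $s\uparrow s_*$, so $\ip{\Sigma}{P_s}\to-\infty$.

If $L_s\in\cS$ for all $s<s_*$, then Proposition~\ref{prop:dual} gives $\varphi(L_s)\to-\infty$. Otherwise the path meets $\partial\cS$ at a point of $\cD$, and Proposition~\ref{prop:bdry}(ii) applies. In both cases $\Vu=-\infty$.

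\textbf{Step 3. Consequences.}
The dichotomy follows from \eqref{eq:rev}. Condition (b) does not involve $\Sigma$. In the original variables, (b) says that there are $\Theta\in\cK$ and a strict bound $P$ for $\Theta_2$ with $P\not\succeq\tilde P$. These conditions are open in the coefficients.
\end{proof}

The theorem also restricts leader--follower algorithms. For $L$ near $K_2$ we have $\varphi(L)\ge J(K_1,L)$, and the right side tends to $V^*$ as $L\to K_2$. Hence a method that never increases $\varphi$ cannot converge to $K_2$ from a gain with $\varphi(L)<V^*$. When (b) holds, Step~2 provides such gains in $\cD\cap\cS$, where the follower's problem is well posed.

\subsection{Games without Control-Dependent Noise}\label{sec:noD}

Suppose that all $D_l=0$. Then $R(P)=R$, and the part of \eqref{eq:gtare} that is quadratic in $P$ is $-PGP$, where
\[
G=BR^{-1}B^\top .
\]
For example, $G=B_2B_2^\top-B_1B_1^\top$ when $R=\diag(-I,I)$. In the normalized game,
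\begin{equation}\label{eq:sq}
h_P(x,u)=x^\top\bigl(\cL_0^*(P)-PGP\bigr)x+e^\top Re,\qquad e=u+R^{-1}B^\top Px .
\end{equation}
The maximum of $e^\top Re$ over $e_1$ is $e_2^\top R^\flat e_2\ge0$, and Player~2 can choose $L$ so that $e_2=0$. Together with \eqref{eq:sign}, this shows that
\begin{equation}\label{eq:ric}
\cD_-\ne\emptyset\iff \cL_0^*(P)-PGP\prec0\ \text{ for some }P\not\succeq0 .
\end{equation}
If $B_1=0$, then Player~1 does not act on the state. In that case $\cS=\cK_2(K_1)$, and $\Vu=V^*$ by Theorem~\ref{thm:dich}.

\begin{theorem}\label{thm:det}
Assume \textup{(A)}, and let $C_l=0$ and $D_l=0$ for all $l$. Put
\[
H=\int_0^\infty e^{tA_K}\,G\,e^{tA_K^\top}\,dt .
\]
Then $\Vu=-\infty$ if and only if $B_1\neq0$ and $H$ has a positive eigenvalue. Likewise, $\Vl=+\infty$ if and only if $B_2\ne0$ and $H$ has a negative eigenvalue.
\end{theorem}

\begin{proof}
Normalize, so that $A$ is Hurwitz and $AH+HA^\top+G=0$. We may assume $B_1\neq0$.

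\textbf{Step 1. $\cD_-\neq\emptyset$ if and only if $H\not\preceq0$.}
We pass to $P^{-1}$, as is usual in state-feedback $H_\infty$ theory \cite{Scherer}. A solution of $A^\top P+PA-PGP\prec0$ is invertible, and $Y=P^{-1}$ turns this inequality into
\[
A(Y+H)+(Y+H)A^\top\prec0 .
\]
This forces $Y\succ-H$. If $H\preceq0$, then $P\succ0$, so $\cD_-=\emptyset$ by \eqref{eq:ric}. If $H\not\preceq0$, let $AY_0+Y_0A^\top=-I$. For small $\varepsilon>0$, the matrix $Y=-H+\varepsilon Y_0$ is invertible, is not positive semidefinite, and satisfies the inequality. Hence $\cD_-\ne\emptyset$.

\textbf{Step 2. $\cS$ is dense.}
The controllable subspace $\mathcal C$ of $(A,B)$ is invariant under every $A_\Theta$. The map induced on $\R^n/\mathcal C$ does not depend on $\Theta$ and is Hurwitz. Hence $L\in\cS$ whenever $(A+B_2L,B_1)$ is controllable on $\mathcal C$.

Heymann's lemma \cite{Heymann} states that for a controllable pair $(A,B)$ and a nonzero $b$ in the range of $B$, some pair $(A+B\Theta,b)$ is controllable. Apply it on $\mathcal C$ with $b$ in the range of $B_1$. Feedback through $B_1$ does not affect controllability by $B_1$, so $(A+B_2\Theta_2,B_1)$ is controllable on $\mathcal C$. The gains $L$ for which controllability fails therefore form a proper algebraic set.

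Since $\cD_-$ is open, it meets $\cS$ whenever it is nonempty. Theorem~\ref{thm:dich} completes the proof.
\end{proof}

With noise, $\cS$ need not be dense. We use the following irreducibility condition, stated for general $D_l$.
\begin{itemize}
\item[(H)] For every $\Theta$, the matrices $A_\Theta,C_{1,\Theta},\dots,C_{r,\Theta}$ have no common invariant subspace other than $\{0\}$ and $\R^n$.
\end{itemize}
Normalization preserves (H). Among systems with all $D_l=0$, it holds for almost all coefficients when $r\ge2$. Indeed, a subspace of dimension $d$ has $d(n-d)$ parameters, while its invariance imposes $rd(n-d)$ conditions on the $C_l$. Among all systems, (H) holds for almost all coefficients when $r>m$. In that case the restriction of $\Theta$ adds $dm$ parameters, and $A$ contributes $d(n-d)$ further conditions.

\begin{lemma}\label{lem:irr}
Assume \textup{(H)}, with arbitrary $D_l$. Let $M\succeq0$ be nonzero.
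\begin{enumerate}
\item[(i)] If $\cL_\Theta(M)\preceq\lambda M$ for some real $\lambda$, then $M\succ0$.
\item[(ii)] If $\cL_\Theta(M)\preceq0$ and $\cL_\Theta(M)\neq0$, then $\Theta\in\cK$.
\end{enumerate}
Both statements also hold for $\cL_\Theta^*$. The state block of a stationary matrix is either zero or positive definite.
\end{lemma}

\begin{proof}
(i) Let $Z=\cL_\Theta(M)-\lambda M\preceq0$ and $z\in\ker M$. Then $z^\top Zz=\sum_l|M^{1/2}C_{l,\Theta}^\top z|^2$. Hence $MC_{l,\Theta}^\top z=0$ for all $l$, and $Zz=0$. The last equation reads $MA_\Theta^\top z=0$. Thus the range of $M$ is a common invariant subspace, and it equals $\R^n$. For $\cL^*_\Theta$, the same computation shows that $\ker M$ is invariant.

(ii) By (F3) and (i), $\cL_\Theta^*(Y)=\alpha(\Theta)Y$ for some $Y\succ0$. Then $\alpha(\Theta)\ip{Y}{M}=\ip{Y}{\cL_\Theta(M)}<0$. The adjoint case is the same.

The final assertion follows from (i) and \eqref{eq:dec}.
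\end{proof}

\begin{theorem}\label{thm:state}
Assume \textup{(A)} and \textup{(H)}, and let $D_l=0$ for all $l$. Then $\Vu=-\infty$ if and only if $B_1\ne0$ and $G$ has a positive eigenvalue. Likewise, $\Vl=+\infty$ if and only if $B_2\neq0$ and $G$ has a negative eigenvalue.
\end{theorem}

\begin{proof}
Normalize. We may assume $B_1\neq0$. If $G\preceq0$, the inequality in \eqref{eq:ric} gives $\cL_0^*(P)\prec0$ and hence $P\succ0$. Then $\cD_-=\emptyset$ and $\Vu=V^*$. Suppose now that $g=y^\top Gy>0$ for some $y\in\R^n$.

\textbf{Step 1. $\cD_-$ is nonempty.}
Put $k=(k_1,k_2)=R^{-1}B^\top y$. For $t>0$ let $L^t=tk_2y^\top$ and $P^t=-tyy^\top$. On $\cV_{L^t}$ we have $u=t(y^\top x)k+(e_1,0)$, and \eqref{eq:sq} gives
\[
h_{P^t}(x,u)\le-2t(y^\top x)(y^\top Ax)-gt^2(y^\top x)^2+e_1^\top R_{11}e_1 .
\]
By Young's inequality, there are $c_1,c_2>0$ independent of $t$ such that
\[
h_{P^t}(x,u)\le c_1|x|^2-c_2\bigl(|u|^2+t^2(y^\top x)^2\bigr)\qquad\text{on }\cV_{L^t}.
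\]
Suppose that $L^t\notin\cD$ along a sequence $t\to\infty$. By Proposition~\ref{prop:bdry}(i), there are stationary matrices $\Xi^t$ of trace one, carried by $L^t$, whose state blocks $M^t$ satisfy
\[
0\le\ip{W}{\Xi^t}=\ip{\Lambda(P^t)}{\Xi^t}\le c_1\tr M^t-c_2\bigl(1-\tr M^t+t^2y^\top M^ty\bigr).
\]
Thus $\tr M^t\ge c_2/(c_1+c_2)$ and $y^\top M^ty\to0$. A limit point of $\Xi^t$ is stationary, and its state block is nonzero and singular. This contradicts Lemma~\ref{lem:irr}. Hence $L^t\in\cD$ for all large $t$.

Since $B^\top y=Rk$ and $k^\top Rk=g$, we have
\[
2y^\top B_2k_2=g-k_1^\top R_{11}k_1+k_2^\top R_{22}k_2>0 .
\]
So $\tr(A+B_2L^t)\to+\infty$. By (F1), $(0,L^t)\notin\cK$ for large $t$, and therefore $L^t\in\cD_-$.

\textbf{Step 2. Stabilizability.}
If $\cS=\R^{m_2\times n}$, then Step~1 and Theorem~\ref{thm:dich} give $\Vu=-\infty$. Otherwise there is a point $L_0\in\partial\cS$. Let $\Xi\neq0$ be stationary and carried by $L_0$, and write it as in \eqref{eq:dec}.

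If $M\neq0$, then $M\succ0$ and $\cL_\Theta(M)=0$. The gain $\Theta'=(\Theta_1-B_1^\top M^{-1},L_0)$ satisfies $\cL_{\Theta'}(M)=-2B_1B_1^\top$. By Lemma~\ref{lem:irr}(ii), $\Theta'\in\cK$, contrary to $L_0\notin\cS$. Hence $M=0$, and $\ip{W}{\Xi}=\ip{R_{11}}{U_1}<0$. Proposition~\ref{prop:bdry} now gives $L_0\in\cD$ and $\Vu=-\infty$.
\end{proof}

\begin{corollary}\label{cor:lin}
Assume \textup{(A)}, $B_1\ne0$, $B_2\ne0$, and $D_l=0$ for all $l$. Suppose that either all $C_l=0$ or \textup{(H)} holds. Then the game has a value if and only if $BR^{-1}B^\top=0$, that is, if and only if the GTARE is a linear equation.
\end{corollary}

\begin{proof}
By \eqref{eq:rev} and Theorem~\ref{thm:dich}, the game has a value exactly when neither value is infinite. Apply Theorem~\ref{thm:det} or Theorem~\ref{thm:state}, and note that $H=0$ if and only if $G=0$.
\end{proof}

\subsection{Games with Both Controls in the Noise}\label{sec:D}

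We now assume (H) and the nondegeneracy condition
\begin{itemize}
\item[(N)] $\sum_lD_l^\top D_l\succ0$.
\end{itemize}
Let $\alpha(\Theta)=0$. By (F3) and Lemma~\ref{lem:irr}, there are $M^\circ_\Theta,Y^\circ_\Theta\succ0$ of trace one with $\cL_\Theta(M^\circ_\Theta)=0$ and $\cL_\Theta^*(Y^\circ_\Theta)=0$. They are unique, since two distinct choices would have a nonzero singular positive semidefinite linear combination. Define
\[
\rho(\Theta)=\ip{W}{F_\Theta M^\circ_\Theta F_\Theta^\top}.
\]
This is the expected payoff per unit time when the second moment of the state stays at $M^\circ_\Theta$. For $i=1,2$ put
\[
N_i(\Theta)=B_i^\top Y^\circ_\Theta+\sum_lD_{l,i}^\top Y^\circ_\Theta C_{l,\Theta},\qquad
\Gamma_i=\{\Theta:\ \alpha(\Theta)=0,\ N_i(\Theta)=0\}.
\]
The sets $\Gamma_i$ depend only on the dynamics. The proof below shows that $\Gamma_i$ consists of the marginally stable pairs that Player~$i$ cannot stabilize unilaterally.

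\begin{theorem}\label{thm:control}
Assume \textup{(A)}, \textup{(H)} and \textup{(N)}. Then $\Vu=-\infty$ if and only if $\rho<0$ somewhere on $\Gamma_1$, and $\Vl=+\infty$ if and only if $\rho>0$ somewhere on $\Gamma_2$. Hence the game has a value if and only if
\[
\rho\ge0\ \text{ on }\Gamma_1\qquad\text{and}\qquad\rho\le0\ \text{ on }\Gamma_2 .
\]
These conditions are linear in $W$ and do not involve $\tilde P$.
\end{theorem}

\begin{proof}
\textbf{Step 1. $\cK$ is bounded.}
A stationary $\Xi$ with $M=0$ satisfies $\sum_lD_lUD_l^\top=0$, so $\Xi=0$ by (N). By Lemma~\ref{lem:irr}, every nonzero stationary matrix therefore has $M\succ0$. The gain in \eqref{eq:dec} is thus a continuous function on the compact set of stationary matrices of trace one. Every $\Theta\in\cK$ is a value of this function: take $U=I$ and $M=-\cL_\Theta^{-1}(\sum_lD_lD_l^\top)$, and rescale. Hence $\cK$ and $\cS$ are bounded.

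\textbf{Step 2. $\Vu=-\infty$ if and only if $\cD\cap\partial\cS\neq\emptyset$.}
One direction is Proposition~\ref{prop:bdry}(ii). For the other, normalize and take $L$, $P$ and $s_*$ as in Step~2 of the proof of Theorem~\ref{thm:dich}. Let $z\neq0$ satisfy $(\Pi+s_*P)z=0$. After a small change of $L$ we may assume $Lz\ne0$. Then $L_sz=Lz/(1-s/s_*)$ is unbounded. The path $L_s$ lies in $\cD$ and starts in the bounded set $\cS$, so it meets $\partial\cS$.

\textbf{Step 3. $\partial\cS=\{\Theta_2:\Theta\in\Gamma_1\}$.}
Let $\alpha(\Theta)=0$, and put $Y=Y^\circ_\Theta$ and $Z=\sum_lD_{l,1}^\top YD_{l,1}\succ0$. For $\Theta'=(\Theta_1+E,\Theta_2)$ we have
\begin{equation}\label{eq:var}
\cL_{\Theta'}^*(Y)=E^\top N_1(\Theta)+N_1(\Theta)^\top E+E^\top ZE .
\end{equation}
If $N_1(\Theta)=0$, the right side is positive semidefinite for every $E$, so $\Theta_2\notin\cS$ by (F1). If $N_1(\Theta)\neq0$, the choice $E=-Z^{-1}N_1(\Theta)$ gives $\Theta'\in\cK$ by Lemma~\ref{lem:irr}(ii). Therefore
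\[
\Gamma_1=\{\Theta:\alpha(\Theta)=0,\ \Theta_2\notin\cS\}.
\]
Let $L\in\partial\cS$. By Step~1, some pair $(\Theta_1,L)$ lies in $\overline{\cK}\setminus\cK$, and this pair belongs to $\Gamma_1$. Conversely, let $\Theta\in\Gamma_1$. The matrix $F_\Theta M^\circ_\Theta F_\Theta^\top+\varepsilon\Xi_K$ is mapped by $\cE$ to $-\varepsilon\Sigma$, so its gain lies in $\cK$ by \eqref{eq:stab}. This gain tends to $\Theta$ as $\varepsilon\downarrow0$, because $M^\circ_\Theta\succ0$. Hence $\Theta_2\in\partial\cS$.

\textbf{Step 4. For $\Theta\in\Gamma_1$, we have $\Theta_2\in\cD$ if and only if $\rho(\Theta)<0$.}
Let $\Xi\neq0$ be stationary and carried by $\Theta_2$, with gain $(\Theta_1+E,\Theta_2)$ and state block $M\succ0$. By \eqref{eq:dec} and \eqref{eq:var},
\[
0=\ip{\cE(\Xi)}{Y}=\ip{Z}{EME^\top+U_1}.
\]
Hence $E=0$ and $U_1=0$. The nonzero stationary matrices carried by $\Theta_2$ are therefore exactly the positive multiples of $F_\Theta M^\circ_\Theta F_\Theta^\top$. Proposition~\ref{prop:bdry}(i) gives the claim.

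Steps~2--4 prove the criterion for $\Vu$. The rest follows from symmetry and Theorem~\ref{thm:dich}.
\end{proof}

By Corollary~\ref{cor:lin}, almost no game with all $D_l=0$ and $r\ge2$ satisfies (A) and has a value. Control-dependent noise changes this.

\begin{corollary}\label{cor:open}
For all $n,m_1,m_2$ and $r=n(n+m)$, there is a nonempty open set of coefficients for which \textup{(A)} holds and the game has a value.
\end{corollary}

\begin{proof}
Take $A=-nI$, $B=0$ and $W=\diag(0,-I_{m_1},I_{m_2})$, and let the matrices $[C_l\ D_l]$ be the standard basis of $\R^{n\times(n+m)}$. Then
\[
\sum_l[C_l\ D_l]^\top Y[C_l\ D_l]=(\tr Y)\,I_{n+m}.
\]
Hence $\cL_0^*(I)=-nI$, condition (A) holds with $\tilde P=0$, and $N_i(\Theta)=\Theta_i$. Nearby games also satisfy (A). Their matrices $[C_l\ D_l]$ still span $\R^{n\times(n+m)}$, which gives (H) and (N).

Suppose that a sequence of games with $\Vu=-\infty$ converges to this one. Theorem~\ref{thm:control} gives gains $\Theta^k$ in the respective sets $\Gamma_1$ with $\rho(\Theta^k)<0$. Pass to a subsequence along which $Y^\circ_{\Theta^k}$ and the trace-one multiples of $F_{\Theta^k}M^\circ_{\Theta^k}F_{\Theta^k}^\top$ converge. The limit of the latter is stationary for the limiting game. Its state block $M$ is therefore positive definite, and $\Theta^k$ converges to a gain $\Theta$ with $\cL_\Theta(M)=0$.

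In the limit, $N_1(\Theta^k)=0$ gives $\Theta_1=0$. Then $\rho(\Theta^k)<0$ gives $\tr(\Theta_2M\Theta_2^\top)\le0$, so $\Theta=0$. Thus $\cL_0(M)=0$, which contradicts $0\in\cK$. The lower value is handled symmetrically.
\end{proof}

\section{Numerical Examples}\label{sec:ex}

\paragraph{A scalar game.}
Let $a,b_1,b_2>0$ and
\[
dX=(-aX+b_1u_1+b_2u_2)\,dt+\delta u_1\,dw_1+\delta u_2\,dw_2,\qquad
J=\mathbb E\int_0^\infty(u_2^2-u_1^2)\,dt .
\]
For every $\delta$ we have $\tilde P=0$, $K=0$ and $V^*=0$. If $\delta=0$, Theorem~\ref{thm:det} shows that $\Vu=-\infty$ exactly when $b_2>b_1$, and $\Vl=+\infty$ exactly when $b_1>b_2$. If $\delta\ne0$, then (H) and (N) hold, and $\Gamma_1$ consists of the two points
\[
\delta^2\Theta_1=-b_1,\qquad \delta^2\Theta_2=-b_2\pm\sqrt{2a\delta^2+b_1^2+b_2^2}.
\]
The rate $\rho=\Theta_2^2-\Theta_1^2$ is negative at one of them exactly when $a\delta^2<b_1b_2$. This condition is symmetric in the players, so
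\[
(\Vu,\Vl)=\begin{cases}(-\infty,+\infty),&0<a\delta^2<b_1b_2,\\ (0,0),&a\delta^2\ge b_1b_2.\end{cases}
\]
Weak control-dependent noise gives either player an unbounded advantage as leader, while strong noise gives the game a value.

\paragraph{Small state-dependent noise.}
Let $n=2$, $r=1$, $D_1=0$, $W=\diag(0,0,-1,1)$ and
\[
A=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\quad
B_1=\sqrt3\begin{bmatrix}1\\-1\end{bmatrix},\quad
B_2=\begin{bmatrix}1\\1\end{bmatrix},\quad
C_1=\varepsilon\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
For small $\varepsilon$, (A) holds with $\tilde P=0$. The matrix $G=A+A^\top$ is indefinite, while $H=-I$. For $\varepsilon=0$, Theorem~\ref{thm:det} gives $\Vu=0$. For small $\varepsilon\neq0$, the matrix $C_1$ has no invariant line, and Theorem~\ref{thm:state} gives $\Vu=-\infty$. Thus (H) cannot be dropped from Theorem~\ref{thm:state}.

\paragraph{The example of \cite{Wang}.}
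Take the coefficients in Section~4 of \cite{Wang}, where $n=m_1=m_2=3$ and $r=2$, and let $\Sigma=I$. The stabilizing solution reported there gives $V^*\approx18.00$. Choose
\[
L=5I,\qquad P=-10I,\qquad
\Theta_1=\begin{bmatrix}-50&10&120\\0&-30&210\\40&30&100\end{bmatrix}.
\]
Write $h_P(x,u_1,Lx)=x^\top Z_0x+2u_1^\top Z_1x+u_1^\top R_{11}(P)u_1$, and note that $R_{11}(P)\preceq R_{11}\prec0$. Substitution gives, with an error below $1$ in each entry,
\[
Z_0-Z_1^\top R_{11}^{-1}Z_1\approx\begin{bmatrix}-109&32&-42\\32&-29&-20\\-42&-20&-153\end{bmatrix},\qquad
\cL^*_{(\Theta_1,L)}(I)\approx\begin{bmatrix}-35&-3&3\\-3&-37&-1\\3&-1&-13\end{bmatrix}.
\]
Both displayed matrices are $\prec-5I$, and the errors have norm at most $3$. Hence $P$ is a strict bound for $L$, and $L\in\cS$ by (F2). Proposition~\ref{prop:dual} gives $\varphi(5I)\le-30$.

By committing to $u_2=5X$, the minimizer therefore holds the payoff to at most $-30$ against every stabilizing reply, although the saddle payoff is about $18$. Taking the reported stabilizing solution as given, Theorem~\ref{thm:dich} shows that $\Vu=-\infty$.

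\end{document}
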